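# Greedy Loops: On the Inevitability of Repetition in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy decoding makes language models repeat themselves, and truncated sampling is the usual remedy. We determine exactly which rates of forgetting force this repetition. Suppose that tokens more than $n$ steps back change the logit differences by at most $\omega(n)$. If
$$\sum_n n^{-2}\log(1/\omega(n))=\infty,$$
then for every such model and almost every output bias, greedy decoding enters one of finitely many loops, in bounded time and from every prompt. If the series converges, some such model never loops, from any prompt, for an open set of biases. For exponentially fading memory, the exceptional biases on a line in a generic direction have dimension zero. The loops also trap Nucleus, min-$p$ and Game sampling below explicit critical levels. Under context-dependent noise, looping extends to all stretched-exponential rates. As a by-product, piecewise contractions of any bounded complete metric space are asymptotically periodic for almost every position of their discontinuities.

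## 1 Introduction

A language model assigns probabilities to the next token, and a decoding strategy turns them into text. The simplest strategy, greedy search, always takes the most likely token. In open-ended generation it often ends up repeating one phrase indefinitely (Holtzman et al., 2020; Welleck et al., 2020). This failure is a main reason why practitioners sample from a truncated distribution instead.

Chen, Hagrass and Klusowski (2024) set out to explain why maximization fails while sampling succeeds. In their Decoding Game, an adversary moves the true distribution within distance $\epsilon$ of the model, and the best one-step reply is approximately a truncation sampler. Their experiments show heavy repetition under greedy search, and more repetition as $\epsilon$ decreases. A one-step analysis cannot account for this, because repetition arises from feeding the output back into the model.

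This paper studies that feedback. We ask *when repetition is forced by the decoding rule itself, whatever the model has learned*.

### 1.1 Motivation and our framework

**First thought.** If the model sees only its last $n$ tokens, greedy search loops by the pigeonhole principle. One may hope that rapidly fading memory is almost as good as a finite window. However, the argmax is discontinuous: when two logits nearly tie, a very old token can decide the outcome. Even with exponentially fading memory, greedy text can be aperiodic (Hata, 1982), and the possible texts can have positive entropy (Kruglikov and Rypdal, 2006).

**Second thought.** Ties look like coincidences, so a small random bias on the logits should remove them. A union bound does not prove this, since there are $d^n$ contexts of length $n$ over $d$ tokens. The obstacle is real. Each comparison of two logits reveals a bit of the bias, and that bit is written into the text. A model can therefore find the bias by binary search, cancel it, and recreate the ties.

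**A budget for memory.** To let a token $n$ steps back matter, the model must cancel the bias to precision $\omega(n)$. So its last $n$ tokens must carry about $\log(1/\omega(n))$ digits of the bias. All scales $n=2^k$ compete for the same text, and together they need a share of order
$$\sum_k 2^{-k}\log\big(1/\omega(2^k)\big).$$
Escape should be possible exactly when this sum is finite. We prove that this heuristic gives the right answer.

### 1.2 Contribution

- **A sharp threshold for repetition.** Theorem 4.1 proves both directions for every vocabulary size and every non-increasing rate. It assumes nothing else about the architecture, the training or the accuracy of the model.
- **Quantitative bounds.** For exponential rates, Theorem 4.3 gives an exceptional set of dimension zero and a tail bound that does not involve the hidden dimension.
- **Critical levels for sampling.** Theorem 4.4 shows when a truncation sampler is trapped and when it escapes. For the Game sampling of Chen et al., the critical radius is strictly positive.
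- **Slower forgetting.** Theorem 4.5 shows that almost every model loops at every stretched-exponential rate.
- **Piecewise contractions.** Corollary 5.2 gives typical asymptotic periodicity without assuming affine or injective branches, finite dimension, or any entropy condition.

## 2 Related works

### 2.1 Existing theoretical interpretations

Hewitt et al. (2022) and Finlayson et al. (2024) interpret truncation as the removal of spurious probability mass. Chen et al. (2024), Noarov et al. (2025) and Ji et al. (2026) derive samplers from optimization problems over a single next-token distribution.

On repetition itself, Fu et al. (2021) bound an average repetition probability for Markov generators and small perturbations of them. Xu et al. (2022) show experimentally that repetition reinforces itself. We know of no earlier characterization of the memory rates that force greedy search to loop.

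### 2.2 Text generation as ergodic optimization

Maximizing the long-run likelihood of a whole sequence is a problem of ergodic optimization. For Lipschitz potentials on the shift, Contreras (2016) proved that the maximizer is generically periodic. After work of Bochi and Zhang (2016) and Ding et al. (2024), Hao et al. (2026) proved the almost-everywhere version.

Greedy search need not maximize the long-run likelihood, and these theorems do not apply to it. We borrow two things from this literature: the word "locking", and the use of random series indexed by words in Section 4.3.

### 2.3 Piecewise contractions and coding

Greedy decoding of a contracting recurrent network is a piecewise contraction, and the closest mathematical work concerns such maps.

- Almost-everywhere asymptotic periodicity was proved for planar similarities by Bruin and Deane (2009), and for families of interval maps by Nogueira et al. (2014).
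- Jain and Liverani (2025) prove topological genericity for piecewise injective maps in Euclidean space.
- Gaivão and Pires (2024) give almost-everywhere criteria for locally bi-Lipschitz families, and apply them to affine branches on generic polyhedral partitions.
- Exceptional sets of dimension zero are known for contracted rotations (Laurent and Nogueira, 2018; Janson and Öberg, 2019).

All of these results concern exponential memory.

Our budget resembles the rate constraint of priority encoding (Albanese et al., 1996), and our series has the form of Brjuno's (1971) small-divisor condition. The escaping model uses nested frames, as in Toeplitz sequences (Jacobs and Keane, 1969). Beyond textbook facts, the proofs use only the periodicity lemma of Fine and Wilf (1965).

## 3 Formulation

### 3.1 Notations

The vocabulary is $\mathcal V=\{0,\dots,d-1\}$, with $d\ge2$. A *history* is a left-infinite token sequence, and histories form a compact space $\mathcal H$ in the product topology. Every history is allowed as a prompt; a finite prompt is padded on the left. We write $xw$ for the history $x$ followed by the word $w$, and $w_{\le i}$ for the first $i$ tokens of $w$. We fix a reference history $x^\circ$.

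A *loop* is a periodic bi-infinite sequence, up to shift. Its histories are its left-infinite prefixes. A word *follows* a loop if it is a contiguous part of it. A vector $\boldsymbol v\in\mathbb R^d$ is *separated* if $|v_a-v_{a'}|\ge1$ for all $a\ne a'$.

### 3.2 Decoding under fading memory

A *model* is a function $z:\mathcal H\times\mathcal V\to\mathbb R$, with next-token probabilities $\hat p(a\mid x)\propto e^{z(x,a)}$. For a bias $\boldsymbol b\in\mathbb R^d$, the model $z+\boldsymbol b$ has logits $z(x,a)+b_a$. Greedy search emits the token with the largest logit, breaking ties toward the smallest index.

**Definition 3.1.** A *rate* is a positive non-increasing sequence $\omega(n)\to0$. A model has *memory rate* $\omega$ if, for all $n\ge1$,
$$|z(x,a)-z(x',a)|\le\omega(n)/2$$
whenever $x$ and $x'$ share their last $n$ tokens.

Every model below has some memory rate, and is therefore continuous and bounded.

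**Definition 3.2.** A finite or infinite word $w$ is *$\gamma$-greedy* if there is a history $x$ such that
$$z(xw_{\le i-1},w_i)\ge\max_a z(xw_{\le i-1},a)-\gamma\quad\text{for all }i.$$

Every contiguous part of a $\gamma$-greedy word is $\gamma$-greedy. Every finite $\gamma$-greedy word can be extended indefinitely, by continuing with greedy search.

### 3.3 Reduction to locking

**Definition 3.3.** For $\gamma>0$, a model is *$(n,\gamma)$-locked* if every $\gamma$-greedy word of length $n$ has exactly one $\gamma$-greedy extension by one token. It is *locked* if this holds for some $n$ and $\gamma$.

**Proposition 3.4.** *Let $z$ be $(n,\gamma)$-locked. There are finitely many loops, with periods summing to at most $d^n$, such that:*

*(a) every $\gamma$-greedy word follows one of them from its $d^n$-th token on;*

*(b) at every history of such a loop, the logit of the loop's next token exceeds all others by more than $\gamma$.*

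*Moreover, $z$ is $(n',\gamma')$-locked for all $n'\ge n$ and $0<\gamma'\le\gamma$. Every $z'$ with $\|z'-z\|_\infty\le\gamma/4$ is $(n,\gamma/2)$-locked.*

We call these the *greedy loops* of $z$. A locked model thus repeats itself from every prompt, under any tie-breaking rule and any sufficiently small numerical error.

## 4 Theoretical analysis

We treat greedy search first, then truncation samplers, then richer perturbations. All proofs are in Appendix A.

### 4.1 Greedy search: the sharp threshold

**Theorem 4.1.** *Let $d\ge2$ and let $\omega$ be a rate.*

*(i) Suppose that*
$$\sum_{n\ge1}\frac{\log(1/\omega(n))}{n^2}=\infty.\tag{1}$$
*Then for every model $z$ with memory rate $\omega$, the model $z+\boldsymbol b$ is locked for all $\boldsymbol b$ outside a closed Lebesgue-null subset of $\mathbb R^d$.*

*(ii) Suppose that the series converges. Then there are a model $z$ with memory rate $\omega$ and a neighborhood $U$ of $\boldsymbol 0$ such that, for every $\boldsymbol b\in U$ and every prompt, the greedy text of $z+\boldsymbol b$ is not eventually periodic.*

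**Location of the threshold.** Every exponential rate forces loops, and so does $e^{-n/\log n}$. The rate $e^{-n/\log^2n}$ already allows escape.

**Other deterministic decoders.** The function $z$ can be any score that a decoder maximizes. Lookahead of fixed depth, or an additive repetition penalty over a fixed window, changes the rate by at most a constant factor. Part (i) therefore covers these decoders, with the bias added to the final score.

The main step makes the budget of Section 1.1 exact. For $k\ge0$, let $\delta_k$ be the integer power of two with
$$\omega(2^k)\le\delta_k<2\omega(2^k).$$
Let $\mathcal D_k$ be the partition of $\mathbb R$ into half-open dyadic intervals of length $\delta_k$. These partitions are nested.

**Lemma 4.2.** *Let $z$ have memory rate $\omega$, and let $\boldsymbol v$ be separated. There are functions $u_k:\mathbb R\to[0,1]$, $k\ge1$, with $u_k$ constant on each interval of $\mathcal D_k$, such that*
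$$\sum_{J\in\mathcal D_k,\ J\subseteq J'}u_k(J)\le1\qquad\text{for all }J'\in\mathcal D_{k-1}.\tag{2}$$
*Moreover, whenever $z+t\boldsymbol v$ is not $(2^K,\delta_K)$-locked,*
$$\sum_{k=1}^K2^{-k}\log\frac1{u_k(t)}\le C_d:=\log(48d^6).\tag{3}$$

Inequality (2) is Kraft's inequality, so $\log(1/u_k(t))$ is a code length for the $k$-th block of digits of $t$. By (3), a bias that avoids locking has a short description. Under (1), almost no real number has a description that short.

**Theorem 4.3.** *Let $z$ have memory rate $\omega(n)=Ae^{-n/\tau}$, and let $\boldsymbol v$ be separated.*

*(i) The set of $t\in\mathbb R$ for which $z+t\boldsymbol v$ is not locked has packing dimension zero, and hence Hausdorff dimension zero.*

*(ii) There are $\kappa=\kappa(d,\tau)>0$ and $n_0=n_0(d,\tau,A)$ such that, for $n\ge n_0$,*
$$\operatorname{Leb}\{t\in[0,1]:z+t\boldsymbol v\text{ is not }(n,\omega(n))\text{-locked}\}\le e^{-\kappa n}.$$

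**Time to loop.** Take $n=\lfloor\log_dT\rfloor$. For all but a fraction $O(T^{-\kappa/\log d})$ of these biases, every prompt leads to a loop within $T$ tokens. This is a worst-case bound, and our $\kappa$ is exponentially small in $\tau\log d$. It is not meant to predict the loop lengths of trained models.

### 4.2 Sampling strategies: critical truncation levels

A truncation sampler keeps some of the most likely tokens and renormalizes their probabilities. Suppose that for some continuous function $\psi$ and level $\epsilon$, it keeps one token when $\psi(\hat{\boldsymbol p})>\epsilon$ and at least two when $\psi(\hat{\boldsymbol p})<\epsilon$. Writing $\hat p_{(1)}\ge\hat p_{(2)}$ for the two largest probabilities, we have the following examples.

| Sampler | $\psi(\hat{\boldsymbol p})$ | Level $\epsilon$ |
|---|---|---|
| Nucleus (Holtzman et al., 2020) | $\hat p_{(1)}$ | $p$ |
| Min-$p$ (Nguyen et al., 2025) | $\log(\hat p_{(1)}/\hat p_{(2)})$ | $\log(1/p)$ |
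| Game sampling at temperature one (Chen et al., 2024) | $\hat p_{(1)}\log(\hat p_{(1)}/\hat p_{(2)})$ | the adversary's radius |

For a greedy loop $O$, let $\psi(O)$ be the minimum of $\psi(\hat p(\cdot\mid x))$ over the histories $x$ of $O$. Set
$$\epsilon_-=\min_O\psi(O),\qquad\epsilon_+=\max_O\psi(O).$$

**Theorem 4.4.** *Let $z$ be locked.*

*(i) If $\epsilon<\epsilon_-$, then from every prompt the sampled text almost surely enters a greedy loop and never leaves. The entrance time has an exponential tail.*

*(ii) If $\epsilon<\epsilon_+$, then from some prompt the sampled text is a loop with certainty.*

*(iii) If $\epsilon>\epsilon_+$, there are $C,c>0$ such that, from every prompt, each text of length $T$ has probability at most $Ce^{-cT}$. In particular, the text is almost surely not eventually periodic.*

**A positive radius is necessary.** For Game sampling on an $(n,\gamma)$-locked model, Proposition 3.4(b) gives $\epsilon_->\gamma/d$. So under (1), for almost every bias, Game sampling degenerates at every sufficiently small radius. This holds even if the model is exactly the true distribution. The radius must therefore clear the greedy loops, whether or not there is model error to guard against.

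### 4.3 Generalization from output biases

The escaping model of Theorem 4.1(ii) works by measuring one unknown number. When each context carries its own perturbation, much slower forgetting suffices for loops.

Let $\xi(w,a)$ be independent uniform variables on $[-1,1]$, indexed by words $w$ and tokens $a$. Write $x[n]$ for the last $n$ tokens of $x$. For $\sigma>0$, define
$$\tilde z(x,a)=z(x,a)+\sigma\sum_{k\ge0}2^{-k}\omega(2^k)\,\xi(x[2^k],a).\tag{4}$$

**Theorem 4.5.** *Suppose that*
$$\frac{\log\big(\omega(n)/\omega(2n)\big)}{\log^2n}\longrightarrow\infty.$$
*For every model $z$ with memory rate $\omega$ and every $\sigma>0$, the model $\tilde z$ is almost surely locked.*

This covers $e^{-n^\beta}$ for every $\beta>0$, and also $e^{-\log^4n}$. At these rates, locking is prevalent among models with memory $O(\omega)$, in the sense of Hunt et al. (1992).

## 5 Applications

**Neural architectures.** Consider a causal, time-invariant layer $F$ acting on left-infinite sequences of vectors. Call it *forgetful* if, on each uniformly bounded set of inputs, its outputs are uniformly bounded and
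$$\|F(y)_0-F(y')_0\|\le C\sum_{j\ge0}\theta^j\|y_{-j}-y'_{-j}\|\tag{5}$$
for some $C$ and $\theta<1$.

**Proposition 5.1.** *A token embedding followed by finitely many forgetful layers has an exponential memory rate. The following layers, with locally Lipschitz components, are forgetful:*

- *maps of a fixed finite window;*
- *gated recurrences $h_i=G(y_i)h_{i-1}+B(y_i)$, with $\sup\|G\|<1$ on each bounded set;*
- *softmax attention with a positive linear distance penalty in each head.*

These are the building blocks of stable selective state-space models (Gu and Dao, 2023) and of ALiBi transformers (Press et al., 2022). In exact arithmetic and with unlimited context, such a network is locked for almost every output bias, whatever its other weights are.

**Piecewise contractions.** Let $M$ be a bounded complete metric space. Let $g_1,\dots,g_r:M\to\mathbb R$ be Hölder continuous, and let $\varphi_a:M\to M$ be a strict contraction for each $a\in\{0,1\}^r$. For thresholds $\boldsymbol c\in\mathbb R^r$, define
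$$f_{\boldsymbol c}(h)=\varphi_a(h),\qquad\text{where }a_i=\mathbb 1(g_i(h)>c_i).$$

**Corollary 5.2.** *For all $\boldsymbol c$ outside a closed null set, $f_{\boldsymbol c}$ has finitely many periodic orbits, and every orbit converges to one of them. The excluded set meets each line parallel to $(1,2,\dots,2^{r-1})$ in a set of packing dimension zero.*

## 6 Conclusion

Divergence of $\sum n^{-2}\log(1/\omega(n))$ is necessary and sufficient for greedy search to loop in every model with memory rate $\omega$, at almost every bias. In that regime, finitely many loops capture all prompts. The same loops determine how permissive a truncation sampler must be to escape.

We do not treat attention without decay, or beam search with unbounded delay. We also leave open what happens under context-dependent noise at power-law rates.

## A Proofs

### A.1 Proof of Proposition 3.4

Define a map on the $\gamma$-greedy words of length $n$: append the unique extension, then delete the first token. The successive length-$n$ windows of an infinite $\gamma$-greedy word form an orbit of this map. There are at most $d^n$ windows, so the $d^n$-th one lies on a cycle. The cycles spell the required loops. Finite words can be extended to infinite ones, which proves (a).

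For (b), take a word on a cycle, with a history witnessing that it is $\gamma$-greedy, and continue by greedy search. The result is $\gamma$-greedy, so it follows the loop forever. At each phase of the loop, its histories converge to the corresponding history of the loop. By continuity, the loop's next token has maximal logit at every history of the loop. If another token were within $\gamma$ of it, the preceding $n$ tokens would have two $\gamma$-greedy extensions.

For the last two claims, note that two extensions of a longer word give two extensions of its last $n$ tokens. A $\gamma'$-greedy word is $\gamma$-greedy. Finally, a word that is $\gamma/2$-greedy for $z'$ is $\gamma$-greedy for $z$. ∎

### A.2 Proof of Lemma 4.2

For an interval $J$, let $W_N(J)$ be the set of words of length $N$ that are $|J|$-greedy for $z+t\boldsymbol v$ for some $t\in J$. This set grows with $J$. Splitting a word in half gives $|W_{2N}(J)|\le|W_N(J)|^2$.

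For $J\in\mathcal D_k$, put $M_k=|W_{2^{k+1}}(J)|$, regarded as a function of $t\in J$. Then $M_k\ge1$ and $M_0\le d^2$.

Fix $k\ge1$, and write $n=2^k$ and $\delta=\delta_k$. Let $J\in\mathcal D_k$ lie in $J'\in\mathcal D_{k-1}$, so that $M_{k-1}=|W_n(J')|$. Call $w\in W_{2n}(J)$ *ambiguous for $J$* if some prefix $w_{\le i}$, with $n\le i<2n$, has two extensions in $W_{i+1}(J)$. Let $Z_k(J)$ be the number of ambiguous words.

**An ambiguous word locates the bias.** Let $y=w_{\le i}$ have the two extensions $ya$ and $ya'$. Put
$$c=v_a-v_{a'},\qquad D(x)=z(xy,a)-z(xy,a').$$
There are histories $x,x'$ and parameters $t,t'\in J$ with
$$D(x)+tc\ge-\delta,\qquad D(x')+t'c\le\delta.$$
Since $|y|\ge n$, both $D(x)$ and $D(x')$ are within $\omega(n)\le\delta$ of $D(x^\circ)$. Thus every $s\in J$ satisfies
$$|D(x^\circ)+sc|\le2\delta+|c|\delta.$$
As $|c|\ge1$, all of $J$ lies within $3\delta$ of the point $-D(x^\circ)/c$. This point depends only on $w$, $i$ and $\{a,a'\}$, and at most six intervals of $\mathcal D_k$ lie that close to it.

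A given word is therefore ambiguous for at most $6n\binom d2\le3nd^2$ intervals. Every word ambiguous for some $J\subseteq J'$ belongs to $W_{2n}(J')$, so
$$\sum_{J\subseteq J'}Z_k(J)\le3nd^2M_{k-1}^2.$$
Define $u_k=Z_k/(3nd^2M_{k-1}^2)$. Then (2) holds.

**Unambiguous words are few.** If two distinct words of $W_{2n}(J)$ have the same first half, their longest common prefix shows that both are ambiguous. First halves belong to $W_n(J')$. Hence
$$M_k\le M_{k-1}+Z_k.$$

**Summing over scales.** Suppose that $z+t\boldsymbol v$ is not $(2^K,\delta_K)$-locked. By Proposition 3.4, it is not $(2^k,\delta_k)$-locked for any $1\le k\le K$. So some word of length $n=2^k$ has two $\delta_k$-greedy extensions. Extending one of them to length $2n$ shows that $Z_k\ge1$.

We also have $Z_k\le M_{k-1}^2$. Therefore both $M_{k-1}$ and $Z_k$ are at most $M_{k-1}\sqrt{Z_k}$, and
$$M_k^2\le4M_{k-1}^2Z_k=12\cdot2^kd^2\,u_k\,M_{k-1}^4.$$
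Taking logarithms and multiplying by $2^{-k}$ gives
$$2^{-k}\log\frac1{u_k}\le2^{-k}\log(12\cdot2^kd^2)+2^{2-k}\log M_{k-1}-2^{1-k}\log M_k.$$
The last two terms telescope. Since $\sum_{k\ge1}k2^{-k}=2$, the sum over $k\le K$ is at most
$$\log(12d^2)+2\log2+2\log M_0\le\log(48d^6).\qquad∎$$

### A.3 Proofs of Theorems 4.1(i) and 4.3

Let $E_K$ be the set of $t$ for which $z+t\boldsymbol v$ is not $(2^K,\delta_K)$-locked. It is closed, because $\mathcal H$ is compact and Definition 3.2 uses weak inequalities. Put
$$\rho_k=\delta_k/\delta_{k-1},\qquad S_{j,K}=\sum_{k=j+1}^K2^{-k}\log(1/\rho_k).$$

Fix $0\le j<K$ and $I\in\mathcal D_j$, and draw $t$ uniformly from $I$. For $k>j$, inequality (2) says that $u_k/\rho_k$ has conditional mean at most one, given the interval of $\mathcal D_{k-1}$ containing $t$. By Jensen's inequality, so does its power with exponent $2^{j-k}\le1$. Conditioning successively gives
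$$\mathbb E\prod_{k=j+1}^K(u_k/\rho_k)^{2^{j-k}}\le1.$$
All terms in (3) are non-negative, so on $E_K$ this product is at least $\exp(2^j(S_{j,K}-C_d))$. Markov's inequality yields
$$\frac{\operatorname{Leb}(E_K\cap I)}{|I|}\le\exp\big(-2^j(S_{j,K}-C_d)\big).\tag{6}$$

**Theorem 4.1(i).** Since $\omega$ is monotone, grouping terms in dyadic blocks shows that (1) is equivalent to $\sum_k2^{-k}\log(1/\omega(2^k))=\infty$. Summation by parts then gives
$$S_{0,K}\ge\sum_{k=1}^K2^{-k-1}\log(\delta_0/\delta_k)\longrightarrow\infty.$$
By (6) with $j=0$, the model $z+t\boldsymbol v$ is locked for almost every $t$.

Apply this to each model $z+\boldsymbol b$, with $\boldsymbol v=(0,1,\dots,d-1)$. The set of unlocked biases is closed by Proposition 3.4, and it is null on every line parallel to $\boldsymbol v$. Fubini's theorem completes the proof. ∎

**Theorem 4.3(i).** If $z+t\boldsymbol v$ is not locked, then (3) holds for every $K$, so $2^{-k}\log(1/u_k(t))\to0$. Fix $\eta>0$. The unlocked parameters are covered by the countably many sets
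$$\{t\in I:u_k(t)\ge e^{-\eta2^k}\text{ for all }k>j\},\qquad j\ge0,\ I\in\mathcal D_j.$$
By (2), each interval of $\mathcal D_{k-1}$ contains at most $e^{\eta2^k}$ intervals of $\mathcal D_k$ that satisfy this inequality. So each of the sets meets at most $e^{2\eta2^K}$ intervals of $\mathcal D_K$.

This bounds its covering number at every scale between $\delta_K$ and $\delta_{K-1}$. Since $\log(1/\delta_{K-1})=2^{K-1}/\tau+O(1)$, its upper box dimension is at most $4\eta\tau$. The countable union has packing dimension at most $4\eta\tau$, and $\eta$ is arbitrary. ∎

**Theorem 4.3(ii).** Here $\log(1/\rho_k)\ge2^{k-1}/\tau-\log2$, so
$$S_{j,K}\ge\frac{K-j}{2\tau}-1.$$
Put $q=\lceil2\tau(C_d+2)\rceil$, $K=\lfloor\log_2n\rfloor$ and $j=K-q$. For large $n$ we have $j\ge0$ and $\delta_j\le1$, so $[0,1)$ is a union of intervals of $\mathcal D_j$. Then (6) gives
$$\operatorname{Leb}(E_K\cap[0,1])\le e^{-2^j}\le e^{-\kappa n},\qquad\kappa=2^{-q-1}.$$
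Outside $E_K$ the model is $(n,\omega(n))$-locked, because $n\ge2^K$ and $\omega(n)\le\delta_K$. ∎

### A.4 Proof of Theorem 4.1(ii)

We build a hierarchy of levels. Each level spends a small share of the positions it receives on keeping time and on measuring further digits of the bias. It passes the remaining positions to the next level.

**Parameters.** For $k\ge1$, let $\ell_k$ be the largest integer power of two not exceeding $\omega(4^{k+2})/2$. Put
$$m_k=\log_2(\ell_k/\ell_{k+1}),\qquad F_k=4^k+2^k+1,\qquad e_k=2^{k+1}+1+m_k.$$
Each $m_k$ is a non-negative integer, and $m_k\le\log_2(1/\omega(4^{k+3}))+O(1)$. Convergence of the series in (1) therefore gives $\sum_km_k/4^k<\infty$. Choose $k_0\ge1$ with
$$\sum_{k\ge k_0}e_k/F_k\le\tfrac12.\tag{7}$$
In particular, $m_k<4^k-2^k$ for $k\ge k_0$.

We will construct a function $s:\mathcal H\to[0,\ell_{k_0}]$ and set
$$z(x,1)=s(x),\qquad z(x,0)=\ell_{k_0}/2,\qquad z(x,a)=-\ell_{k_0}\quad(a\ge2).$$
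Let $U=\{\boldsymbol b:\|\boldsymbol b\|_\infty<\ell_{k_0}/4\}$. For $\boldsymbol b\in U$, greedy search emits $1$ if $s(x)>t$ and $0$ otherwise, where
$$t=\ell_{k_0}/2+b_0-b_1\in[0,\ell_{k_0}).$$
In the definition of $s$, all other tokens are read as $0$.

**Definition of $s$.** Every history *reaches level $k_0$*, with the interval $[0,\ell_{k_0})$. A position is a *$k$-slot* if the history preceding it reaches level $k$.

Suppose that $x$ reaches level $k$ with the interval $I=[\alpha,\alpha+\ell_k)$, and put $r=2^k$. Read, in order, the tokens in the $k$-slots among the last $4F_k$ positions of $x$. Let $\pi_0,\dots,\pi_{j-1}$ be those that come after the last occurrence of the word $1^r$. If there is no occurrence, set $j=\infty$. Call the first $m_k$ indices in $\{0,\dots,r^2\}$ that are not divisible by $r$ the *test indices*.

1. If $j>r^2$, set $s(x)=\alpha+\ell_k$.
2. If $j\le r^2$ and $r$ divides $j$, set $s(x)=\alpha$.
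3. Otherwise, halve $I$ once for each test index $i<j$, in increasing order. Keep the left half if $\pi_i=1$ and the right half if $\pi_i=0$, and call the result $I'$. If $j$ is a test index, let $s(x)$ be the midpoint of $I'$. If not, $x$ reaches level $k+1$ with the interval $I'$, which has length $\ell_{k+1}$.

If $x$ reaches every level, let $s(x)$ be the unique point in the closures of all its intervals.

**Memory rate.** Put $N_k=\sum_{k_0\le i<k}4F_i\le4^{k+1}$. We claim that the last $N_k$ tokens of $x$ determine whether $x$ reaches level $k$, its interval if it does, and $s(x)$ if it does not. This is trivial for $k=k_0$. The rule at level $k$ inspects $4F_k$ positions, each with the $N_k$ tokens before it, so the claim follows by induction.

Now let $N_k\le n<N_{k+1}$, and let $x,x'$ share their last $n$ tokens. Either $s(x)=s(x')$, or both values lie in one closed interval of length $\ell_k$. Since $n<4^{k+2}$, we have $\ell_k\le\omega(n)/2$. So $z$ has memory rate $\omega$.

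**Every level stabilizes.** Fix a prompt and $\boldsymbol b\in U$. We show that for each $k\ge k_0$, the following hold from some time on.

- $(A_k)$ The interval at every $k$-slot is the dyadic interval of length $\ell_k$ containing $t$.
- $(B_k)$ The $k$-slots form consecutive frames of $F_k$ slots. In every frame, the same $e_k$ places fail to be $(k+1)$-slots.

Statement $(A_{k_0})$ is immediate. Assume $(A_k)$, and $(B_i)$ for all $k_0\le i<k$.

A late stretch of $L$ positions contains at most $(L/F_i+1)e_i$ positions that are $i$-slots but not $(i+1)$-slots. By (7), it contains at least $L/2-F_k$ $k$-slots. Taking $L=4F_k$ shows that the rule eventually sees at least the last $F_k$ $k$-slots. It therefore finds the last occurrence of $1^r$ whenever at most $r^2$ slots have followed it.

By $(A_k)$, rule 1 emits $1$ and rule 2 emits $0$. If the $k$-slots never again completed $1^r$, then $j$ would exceed $r^2$, and rule 1 would write $1^r$. Hence $j=0$ at some late $k$-slot.

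From that slot on, the next $r^2+1$ slots have zeros at the indices $0,r,\dots,r^2$. So no occurrence of $1^r$ ends among them, whatever the deeper levels write. Rule 1 then writes exactly $r$ ones, and $j$ returns to $0$. This frame has $F_k$ slots and repeats forever. The places not passed on are the $r+1$ zeros, the $r$ ones and the $m_k$ tests, which proves $(B_k)$.

A test emits $1$ exactly when $t$ is below the current midpoint. The tests of each frame thus perform a binary search for $t$, which proves $(A_{k+1})$.

**Aperiodicity.** By $(B_k)$, the $k$-slots have densities $\lambda_k$ satisfying
$$\lambda_{k_0}=1,\qquad\lambda_{k+1}=\lambda_k(1-e_k/F_k).$$
These form an infinite strictly decreasing sequence of positive numbers.

Suppose that the text were eventually periodic, with period $P$. Being a $k$-slot depends on finitely many preceding tokens, so the set of $k$-slots would be eventually $P$-periodic. Every $\lambda_k$ would then be a multiple of $1/P$, which is impossible. ∎

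### A.5 Proof of Theorem 4.4

Let $z$ be $(n,\gamma)$-locked.

(i) By continuity and Proposition 3.4(b), there is an $m$ with the following property. If $x$ shares its last $m$ tokens with a history of a greedy loop, then $\psi>\epsilon$ at $x$, and the top token at $x$ continues that loop. From such a history the sampler follows the loop forever.

By Proposition 3.4(a), any $d^n+m$ consecutive greedy choices lead to such a history. Each step is greedy with conditional probability at least $1/d$. So each block of $d^n+m$ steps traps the text with conditional probability at least $d^{-(d^n+m)}$.

(ii) Use as the prompt a history of a loop $O$ with $\psi(O)>\epsilon$.

(iii) For each greedy loop, fix a history that attains $\psi(O)$. Choose $m$ so that $\psi<\epsilon$ at every history sharing its last $m$ tokens with one of these. Put $N=2d^n+m$.

Suppose that the sampler keeps a single token for $N$ consecutive steps. These steps are greedy, so by Proposition 3.4 one of them is taken at a history with $\psi<\epsilon$. This is a contradiction.

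Hence every $N$ consecutive steps include one where at least two tokens are kept. At that step each token has probability at most $1-p_{\min}$, where $p_{\min}=\min_{x,a}\hat p(a\mid x)>0$. Each text of length $T$ thus has probability at most $(1-p_{\min})^{\lfloor T/N\rfloor}$. The last claim follows because there are only countably many eventually periodic texts. ∎

### A.6 Proof of Theorem 4.5

By (4), $\tilde z$ has memory rate $B\omega$, where $B=1+4\sigma$. Write $n=2^k$, with $k$ large. Let $M_k$ be the number of $\omega(2n)$-greedy words of length $4n$ for $\tilde z$. Then $M_{k-1}$ counts the $\omega(n)$-greedy words of length $2n$.

**Candidates independent of the new noise.** Let $z^k$ be $\tilde z$ with the terms of index at least $k$ removed from (4). For large $k$,
$$\|\tilde z-z^k\|_\infty\le2\sigma\omega(n)/n\le\omega(n)/8,\qquad\omega(2n)\le\omega(n)/4.$$
Let $\mathcal C_k$ be the set of $\omega(n)/2$-greedy words of length $4n$ for $z^k$. It contains every word counted by $M_k$. Its members are $\omega(n)$-greedy for $\tilde z$, so $|\mathcal C_k|\le M_{k-1}^2$. It does not depend on the noise of index $k$.

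**Few near-ties.** For a word $w$ of length $4n$, call $i\in[2n,4n)$ a *near-tie* if two logits of $\tilde z$ at $x^\circ w_{\le i}$ differ by at most $(1+B)\omega(2n)$. As in Appendix A.2, if $w_{\le i}$ has two $\omega(2n)$-greedy extensions, then $i$ is a near-tie. The *context* of $i$ is the word formed by the last $n$ tokens of $w_{\le i}$.

Condition on all noise of index other than $k$. The noise of index $k$ has amplitude $\sigma\omega(n)/n$, so each position is a near-tie with probability $O(n\,\omega(2n)/\omega(n))$. These events are independent for positions with distinct contexts. A union bound over positions shows that a fixed word has $j$ near-ties with distinct contexts with probability at most $e^{-j\Delta_k}$, where
$$\Delta_k=\log\frac{\omega(n)}{\omega(2n)}-O(k),\qquad\frac{\Delta_k}{k^2}\to\infty.$$

Take $j=\lfloor(\log|\mathcal C_k|+k)/\Delta_k\rfloor+1$. A union bound over $\mathcal C_k$ gives total probability at most $e^{-k}$. By the Borel–Cantelli lemma, almost surely for all large $k$, no word of $\mathcal C_k$ has more than
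$$j_k=\frac{2\log M_{k-1}+k}{\Delta_k}\tag{8}$$
near-ties with distinct contexts.

**Counting continuations.** Split the second half of a word counted by $M_k$ into eight blocks of length $r=n/4$. Fix the prefix before one block. Call its last $2r$ tokens the *core*, and let $p$ be the least period of the core. The block continues the core with period $p$ for some number of tokens between $0$ and $r$. If this number is less than $r$, the next token deviates.

We claim that the decisions in this block after the deviating token have distinct contexts. Otherwise two equal contexts occur at a distance $q<r$. Their union is then a word with period $q$, containing both the core and the deviating token. In particular $p\le q$.

The Fine–Wilf lemma states that a word with periods $p$ and $q$, of length at least $p+q-\gcd(p,q)$, has period $\gcd(p,q)$. Applied to the core, it shows that $p$ divides $q$. The union therefore has period $p$, which contradicts the deviation.

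The block is thus determined by the length of its periodic part, the deviating token, and the tokens chosen at no more than $j_k$ later near-ties. At every other position the extension is unique. This gives at most $nd^{1+j_k}$ possibilities per block, so
$$M_k\le M_{k-1}\big(nd^{1+j_k}\big)^8.$$
Substituting (8),
$$\log M_k\le\Big(1+\frac{16\log d}{\Delta_k}\Big)\log M_{k-1}+O(k).$$

Since $\sum_k1/\Delta_k<\infty$, it follows that $\log M_k=O(k^2)$ almost surely. Then $j_k\to0$ by (8). So for large $k$, no word of $\mathcal C_k$ has any near-tie. Every $\omega(2n)$-greedy word of length $2n$ extends to a word of $\mathcal C_k$, and therefore has only one $\omega(2n)$-greedy extension by one token. Hence $\tilde z$ is $(2n,\omega(2n))$-locked. ∎

### A.7 Proofs of Proposition 5.1 and Corollary 5.2

**Proposition 5.1.** The inputs of each layer are uniformly bounded, by induction. Choose $\rho<1$ larger than the constant $\theta$ of every layer. If two histories share their last $n$ tokens, their embeddings satisfy
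$$\|y_{-j}-y'_{-j}\|\le C\rho^{n-j}\qquad\text{for all }j\ge0.$$
By (5), each layer preserves this bound up to a constant factor, because $\sum_i(\theta/\rho)^i<\infty$. Taking $j=0$ at the last layer gives a memory rate $O(\rho^n)$.

It remains to check the three examples. Finite-window maps satisfy (5) directly.

For a gated recurrence, the states are bounded and
$$\|h_i-h_i'\|\le\theta\|h_{i-1}-h'_{i-1}\|+C\|y_i-y_i'\|.$$
Iterating gives (5).

For attention, the output is $o=\sum_j\alpha_jV(y_{-j})$, with weights $\alpha_j\propto\theta^je^{s_j}$ and bounded scores $s_j=s(y_0,y_{-j})$. Hence $\alpha_j=O(\theta^j)$, and
$$\partial o/\partial s_j=\alpha_j\big(V(y_{-j})-o\big)=O(\theta^j).$$
Since $s$ and $V$ are Lipschitz on bounded sets, (5) follows. ∎

**Corollary 5.2.** Take $\{0,1\}^r$ as the vocabulary. For a history $x=(\dots,x_{-1},x_0)$ and any $h^\circ\in M$, put
$$h(x)=\lim_{n\to\infty}\varphi_{x_0}\circ\cdots\circ\varphi_{x_{-n}}(h^\circ).$$
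The limit exists, is independent of $h^\circ$, and satisfies $h(xa)=\varphi_a(h(x))$. Define
$$z_{\boldsymbol c}(x,a)=\sum_{i=1}^ra_i\big(g_i(h(x))-c_i\big).$$
By contraction and Hölder continuity, this model has an exponential memory rate.

Replacing $\boldsymbol c$ by $\boldsymbol c-t(1,2,\dots,2^{r-1})$ adds $t\boldsymbol v$ to the logits, where $v_a=\sum_ia_i2^{i-1}$. This vector is separated. By Theorem 4.3(i), Proposition 3.4 and Fubini's theorem, the set of $\boldsymbol c$ for which $z_{\boldsymbol c}$ is not locked has the stated size.

Now let $z_{\boldsymbol c}$ be $(n,\gamma)$-locked. Let $(h_j)_{j\ge0}$ be an orbit of $f_{\boldsymbol c}$, and let $w$ list the branches it uses. The token $w_{j+1}$ maximizes $\sum_ia_i(g_i(h_j)-c_i)$ over $a$. The distance from $h_j$ to $h(x^\circ w_{\le j})$ tends to zero. So a tail of $w$ is $\gamma$-greedy, and eventually follows a greedy loop $O$.

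It follows that the orbit converges to the finite set $\{h(x):x\text{ is a history of }O\}$. By Proposition 3.4(b), at each point of this set $f_{\boldsymbol c}$ uses the branch prescribed by $O$. The set is therefore a periodic orbit. Every periodic orbit converges to one of these finitely many orbits, and so equals one of them. ∎
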